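# Sharp Annealing Schedules for Fixed-Temperature Simulated Quantum Annealing With Local Moves

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article studies how fast the transverse field $\Gamma(t)$ may be lowered in path-integral simulated quantum annealing (SQA) of $d$ spins with $\tau\ge3$ Trotter slices at a fixed temperature. Existing convergence theorems for SQA require a decreasing field that stays above a power of $t$ whose exponent vanishes as the system grows. We show that SQA with random single-spin flips is strongly ergodic, with the classical Boltzmann distribution as its limit, if and only if $\Gamma(t)\to0$ and $\sum_t\Gamma(t)^2=\infty$. The schedule need not be monotone. For uniformly chosen flips with the Metropolis or data augmentation acceptance rule, we prove that SQA in a weak field follows an explicit classical chain, with an error bound that is polynomial in $d$ and uniform in $\tau$. For these algorithms, the best asymptotic worst-case error over all schedules has exact order $d^2\tau^3/(\lambda t)$, where $\lambda$ is the spectral gap of the classical chain. The constants depend only on the ratio of the largest single-flip energy change to the temperature.

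**KEYWORDS:** Annealing schedule; Data augmentation; Path-integral Monte Carlo; Simulated quantum annealing; Strong ergodicity

## 1. Introduction

Many combinatorial optimization problems amount to minimizing the energy of an Ising model. As there are exponentially many configurations, such problems are commonly attacked by stochastic search. Simulated annealing (Kirkpatrick, Gelatt, and Vecchi 1983) drives the search with thermal fluctuations, while quantum annealing (Kadowaki and Nishimori 1998) uses a transverse field $\Gamma$ that is gradually switched off.

Simulated quantum annealing (SQA) imitates the latter procedure on a classical computer. It runs a Markov chain on $\tau$ coupled copies of the $d$-spin system, called Trotter slices, at a fixed temperature $T$ (Martoňák, Santoro, and Tosatti 2002). Hu and Wang (2021) introduced a data augmentation version. Their main theorem states that it is strongly ergodic, with the classical Boltzmann distribution as its limit, if $\Gamma(t)$ decreases to zero and

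$$\Gamma(t)\ge \tau T\tanh^{-1}\{(t+2)^{-1/(d\tau R)}\}.\tag{1}$$

Here $R$ is a distance in the proposal graph, equal to $d\tau$ for single-spin flips. For the usual acceptance rules, Morita and Nishimori (2006, 2008) had proved a condition of the same form, with an exponent of order $1/(d\tau)$ for single-spin flips. Kimura and Nishimori (2022) reached the exponent $1/(2d)$ through an adiabatic approximation that they describe as not fully rigorous. None of these conditions is shown to be necessary. They are also very restrictive: at the sizes $d=108$ and $\tau=30$ simulated by Hu and Wang, the exponent in (1) is about $10^{-7}$.

Two other lines of work are relevant. The general theory of annealing expresses critical schedules through barrier heights (Hajek 1988; Holley and Stroock 1988; Chiang and Chow 1989; Tsitsiklis 1989; Niemiro and Pokarowski 1995). For regular decreasing schedules, the exponent $1/2$ found below can be extracted from that theory once the barrier is identified. However, the theory treats a fixed state space and does not by itself give constants polynomial in $d$ and $\tau$. Work on the dependence on size includes Crosson and Harrow (2021), who proved polynomial mixing at a constant field for one-dimensional systems, and Coolen and Nikoletopoulos (2020), whose dynamical replica analysis of simple models found relaxation times of order $\tau^2$ sweeps.

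This article establishes three results for an arbitrary energy function.

1. For every symmetric proposal that allows all single-spin flips, we characterize the convergent schedules, with no monotonicity or regularity assumption (Theorem 1).
2. For uniform single-spin flips with the Metropolis or data augmentation rule, we compare SQA with an explicit classical chain at finite times, uniformly in $\tau$ (Theorem 2). When single-flip energy changes are bounded relative to $T$, this gives an annealing time polynomial in $d$, $\tau$, the inverse accuracy and the classical mixing time (Corollary 2).
3. For the same algorithms, we find the best asymptotic error over all schedules, up to a factor that depends only on that bound on the energy changes (Theorem 3).

Section 2 reviews the model and the algorithms, and Section 3 constructs the classical chain. Section 4 states the convergence theory, and Section 5 discusses its limits. The proofs are in the appendices.

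## 2. The Ising Model and Simulated Quantum Annealing

### 2.1. The Classical Model

Let $\Omega=\{-1,1\}^d$, and let $H:\Omega\to\mathbb R$ be any energy function, for example $H(\sigma)=-\sum J_{ij}\sigma_i\sigma_j$. The Boltzmann distribution is $\mu(\sigma)=e^{-H(\sigma)/T}/Z$. Write $\sigma^{(i)}$ for $\sigma$ with spin $i$ flipped, and set

$$x_i(\sigma)=\frac{H(\sigma^{(i)})-H(\sigma)}{T},\qquad b=\max_{i,\sigma}|x_i(\sigma)|.$$

With bounded couplings on graphs of bounded degree, $b$ does not grow with $d$. Throughout, $c$ and $C$, with or without subscripts, denote positive constants that **depend only on $b$**. Those without subscripts may change from line to line.

### 2.2. The Path-Integral Representation

Fix $\tau\ge3$. SQA acts on configuration matrices $\mathbf s=(s^1,\dots,s^\tau)\in\Omega^\tau$, with $s^{\tau+1}=s^1$. We call $s_i=(s_i^1,\dots,s_i^\tau)$ the $i$th *ring*. A *wall* is a pair of neighboring spins in a ring that disagree.

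Ring $i$ has an even number $2W_i$ of walls. With $W=\sum_iW_i$, the total neighboring Hamming distance of Hu and Wang (2021) is $\Lambda=2W$. The states in $\mathcal A=\{W=0\}$ have identical slices and are called *aligned*. We identify $\mathcal A$ with $\Omega$, so that $\mu$ is also a distribution on $\Omega^\tau$.

At field $\Gamma$ the target distribution is

$$\pi_\varepsilon(\mathbf s)\propto q(\mathbf s)\,\varepsilon^{W(\mathbf s)},\qquad q(\mathbf s)=\exp\Big\{-\frac1{\tau T}\sum_{k}H(s^k)\Big\},\qquad \varepsilon=\tanh^2\frac{\Gamma}{\tau T}.$$

It tends to $\mu$ as $\varepsilon\to0$.

### 2.3. The Algorithms

A move $\mathbf s\to\tilde{\mathbf s}$ is proposed from a symmetric transition matrix $N$. Let $u=\pi_\varepsilon(\tilde{\mathbf s})/\pi_\varepsilon(\mathbf s)$. The *Metropolis* rule accepts with probability $\min\{1,u\}$, and the *heat-bath* rule with probability $u/(1+u)$. The *data augmentation* (DA) rule, which is Condition (C1) of Hu and Wang (2021), accepts with probability

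$$\min\{1,q(\tilde{\mathbf s})/q(\mathbf s)\}\;\varepsilon^{(W(\tilde{\mathbf s})-W(\mathbf s))\vee0}.$$

Each rule gives a transition matrix $G_\varepsilon$ that is reversible for $\pi_\varepsilon$. We define $G_0$ by continuity.

A *schedule* is any deterministic sequence $\Gamma(t)\ge0$, $t=0,1,\dots$, with corresponding values $\varepsilon_t$. The chain moves from $X_t$ to $X_{t+1}$ according to $G_{\varepsilon_t}$, so time counts single proposals.

## 3. A Classical Chain for SQA

Suppose that the chain sits at an aligned state $\sigma$ in a weak field, and write $x=x_i(\sigma)$. Occasionally a spin of ring $i$ flips and creates two walls. The flipped arc then grows and shrinks until it disappears or covers the ring. An arc of length $\ell$ has $q$-weight $q(\sigma)e^{-x\ell/\tau}$.

For $0\le\ell\le\tau-1$, let $\nu_\ell=2$, except that $\nu_0=\nu_{\tau-1}=1$. Let $a_\ell(x)=\min\{1,e^{-x/\tau}\}$, except that under the Metropolis rule $a_0(x)=e^{-x/\tau}$ and $a_{\tau-1}(x)=1$.

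Consider the DA or Metropolis rule with $\varepsilon\le e^{-b}$. A move from length $\ell$ to $\ell+1$ is accepted with probability $a_\ell(x)$, and its reverse with probability $e^{x/\tau}a_\ell(x)$, apart from a factor $\varepsilon$ when walls are created. An arc of length $1\le\ell\le\tau-1$ can grow in $\nu_\ell$ ways and shrink in $\nu_{\ell-1}$ ways. The gambler's ruin formula therefore suggests the definitions

$$\rho_\ell(x)=\frac{e^{x\ell/\tau}}{\nu_\ell a_\ell(x)},\qquad Q(\sigma,\sigma^{(i)})=\frac{\tau}{\sum_{\ell=0}^{\tau-1}\rho_\ell(x_i(\sigma))}.\tag{2}$$

Let $Q$ be the generator of the continuous-time chain on $\Omega$ with these jump rates. Direct substitution gives

$$\rho_{\tau-1-\ell}(-x)=e^{-x}\rho_\ell(x),\qquad \tfrac12\min\{1,e^x\}\le\rho_\ell(x)\le\max\{1,e^x\}.\tag{3}$$

Hence $Q$ is reversible for $\mu$, and its rates lie between $1$ and $2e^b$ times the classical Metropolis rates $\min\{1,e^{-x}\}$. As $\tau\to\infty$ they tend to $2x/(e^x-1)$.

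Write $\|\cdot\|$ for the total variation norm, taken as half of the $\ell^1$ norm $|\cdot|_1$. Let $\lambda$ be the spectral gap of $Q$, and let

$$t_{\rm mix}=\min\Big\{u\ge0:\max_{\sigma,\sigma'}\|e^{uQ}(\sigma,\cdot)-e^{uQ}(\sigma',\cdot)\|\le e^{-1}\Big\}.$$

Each spin flips at rate at most $2e^b$, so $t_{\rm mix}\ge c$. Since $\min_\sigma\mu(\sigma)\ge(2e^b)^{-d}$, the usual spectral bound gives $t_{\rm mix}\le Cd/\lambda$.

## 4. Convergence Theory

Let $p(t_0,t)$ be the distribution of $X_t$ when the chain starts at time $t_0$. Let $\Delta(t_0,t)$ be the maximum of $\|p(t_0,t)-\mu\|$ over initial distributions.

**Definition 1.** The chain is *strongly ergodic with limit $\mu$* if $\Delta(t_0,t)\to0$ as $t\to\infty$ for every $t_0\ge0$.

We use two conditions, the second being a special case of the first.

**(A1)** $N$ is symmetric and gives positive probability to every single-spin flip. The rule is DA, Metropolis or heat-bath.

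**(A2)** $N$ flips one of the $d\tau$ spins, chosen uniformly. The rule is DA or Metropolis.

### 4.1. Strong Ergodicity

Call $N$ *connecting* if any two aligned states are joined by a path of possible proposals that stays in $\mathcal A$.

**Theorem 1.** *Assume (A1), and let $\Gamma$ be any schedule.*

*(i) If $N$ is not connecting, the chain is strongly ergodic with limit $\mu$ if and only if*

$$\Gamma(t)\to0\quad\text{and}\quad\sum_t\Gamma(t)^2=\infty.\tag{4}$$

*(ii) If $N$ is connecting, the chain is strongly ergodic with limit $\mu$ if and only if $\Gamma(t)\to0$.*

*Remark 1.* Every schedule that tends to zero and satisfies (1) also satisfies (4). Condition (4) further allows the field to oscillate and to vanish for long periods. Proposals that omit some single-spin flips are not covered here.

A *global move* flips an entire ring. Single-spin flips alone are not connecting, but they become so when all global moves are added. This gives the following corollary.

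**Corollary 1.** *Assume (A1). If only single-spin flips are proposed, the schedule $\Gamma(t)=\Gamma_0(t+1)^{-a}$ with $\Gamma_0>0$ gives strong ergodicity with limit $\mu$ exactly when $0<a\le1/2$. If every global move also has positive probability, it does so for all $a>0$.*

### 4.2. Finite-Time Bounds

Define

$$M=d\tau^3,\qquad g_t=\tau\sqrt{\varepsilon_t}\le\frac{\Gamma(t)}T,\qquad \eta_t=\frac{g_t^2}{M},\qquad \Theta(t_0,t)=\sum_{u=t_0}^{t-1}\eta_u.$$

The next theorem shows that SQA runs the chain $Q$ on the clock $\Theta$.

**Theorem 2.** *Assume (A2). Let $\Gamma$ be any schedule with $g_u\le g$ for $t_0\le u<t$, and write $\Theta=\Theta(t_0,t)$.*

*(i) If $X_{t_0}$ is the aligned state $\sigma$, then*

$$\|p(t_0,t)-e^{\Theta Q}(\sigma,\cdot)\|\le C\,d\,g^2\big(1+d\min\{\Theta,t_{\rm mix}\}\big).$$

*(ii) For arbitrary initial states,*

$$\Delta(t_0,t)\le C\big(d\,e^{-\Theta/t_{\rm mix}}+d^2\,t_{\rm mix}\,g^2\big).$$

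*Remark 2.* The bounds remain informative as $\tau\to\infty$ with a small fixed $\Gamma/T$, which is the limit in which the Trotter approximation becomes exact. In that limit many short arcs appear during the lifetime of a long one, so the single-arc picture of Section 3 cannot be justified by a union bound. The proof controls the total effect of the additional arcs.

**Corollary 2.** *Assume (A2). There is a constant $C_1$ such that, if $\alpha\ge C_1t_{\rm mix}\log(2d)$ and*

$$\Gamma(t)=T\sqrt{\alpha\, d\tau^3/(t+1)},\tag{5}$$

*then $\Delta(0,t)\le C\alpha\,d^3\tau^3\,t_{\rm mix}/t$ for all $t\ge1$.*

*Remark 3.* With the smallest allowed $\alpha$, error $\delta$ is reached within $Cd^3\tau^3t_{\rm mix}^2\log(2d)/\delta$ steps. This is polynomial whenever $b$ is bounded and the classical Metropolis chain has an inverse polynomial spectral gap. In contrast, when equality holds in (1), inequality (A.1) below shows that the error decays no faster than $t^{-2/(d\tau)^2}$.

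### 4.3. The Optimal Rate

We measure a schedule by

$$\mathcal R(\Gamma)=\sup_{t_0\ge0}\ \limsup_{t\to\infty}\ t\,\Delta(t_0,t).$$

**Theorem 3.** *Assume (A2). Every schedule satisfies*

$$\mathcal R(\Gamma)\ge\frac{e^{-b}}3\cdot\frac{d^2\tau^3}{\lambda}.$$

*The schedule (5) with $\alpha=2/\lambda$ satisfies*

$$\mathcal R(\Gamma)\le2e^{b}\cdot\frac{d^2\tau^3}{\lambda}.$$

*Remark 4.* Thus no schedule improves the rate $1/t$ or its dependence on $d$, $\tau$ and $\lambda$. The statement concerns long-run sampling error at a fixed size. It does not exclude an advantage of SQA in finding a ground state over a finite horizon, such as the one proved by Crosson and Harrow (2016).

## 5. Conclusion and Discussion

For fixed-temperature SQA with random single-spin flips, the sufficient condition (1) can be replaced by the exact condition (4), which involves neither $d$ nor $\tau$. Under (A2), SQA in a weak field behaves as a classical spin-flip chain whose speed is proportional to $\Gamma^2$, and a suitably scaled inverse square root schedule is asymptotically optimal within a factor $6e^{2b}$.

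Several questions remain. Our constants deteriorate as $b$ grows, so the results do not cover schedules with $T\to0$. Corollary 2 gives a time quadratic in $t_{\rm mix}$, whereas the asymptotic optimum is linear in $1/\lambda$, and we do not know how early the asymptotic behavior sets in. Systematic sweeps and cluster updates would need a separate analysis.

## Appendix A. Proof of Theorem 1

In this appendix, constants implied by $O(\cdot)$ may depend on all fixed parameters. Write $p_t=p(t_0,t)$. The sufficiency part uses the standard aggregation method for two-time-scale chains (see Yin and Zhang 2005).

*The chain at zero field.* For small $\varepsilon$, each rule has an expansion $G_\varepsilon=G_0+\varepsilon B+O(\varepsilon^2)$. The matrix $G_0$ rejects every move that increases $W$ and accepts every other move with positive probability. An arc can be shrunk one spin at a time without increasing $W$, so all nonaligned states are transient for $G_0$.

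The recurrent classes are the components $\mathcal A_1,\dots,\mathcal A_m$ of $\mathcal A$ under $N$, and $m=1$ exactly when $N$ is connecting. They are aperiodic, since single-spin flips from $\mathcal A$ are proposed and rejected. Let $\mathsf P(\mathbf s,j)$ be the probability of absorption in $\mathcal A_j$, and let $\mathsf R(j,\cdot)=\mu(\cdot\mid\mathcal A_j)$, which is the stationary law of that class by detailed balance. Then $G_0\mathsf P=\mathsf P$ and $G_0^n\to\mathsf{PR}$.

*Necessity.* By (A1) there is $w>0$ such that

$$p_{t+1}(\mathcal A^c)\ge w\,\varepsilon_t\,p_t(\mathcal A).\tag{A.1}$$

So $p_t\to\mu$ forces $\varepsilon_t\to0$, that is, $\Gamma(t)\to0$. In that case $\sum\varepsilon_t$ and $\sum\Gamma(t)^2$ converge or diverge together.

Suppose that they converge and $m\ge2$. A chain started in $\mathcal A_1$ at time $t_0$ stays there forever with probability $1-O(\sum_{t\ge t_0}\varepsilon_t)$. For large $t_0$ this exceeds $\mu(\mathcal A_1)$, so $p_t\not\to\mu$.

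*Sufficiency.* Let $\varepsilon_t\to0$. For fixed $n$ we have $p_t=p_{t-n}G_0^n+o(1)$. Since $G_0^n(I-\mathsf{PR})\to0$ as $n\to\infty$, it follows that

$$p_t=\bar p_t\mathsf R+o(1),\qquad\text{where }\bar p_t=p_t\mathsf P.\tag{A.2}$$

This proves (ii). For $m\ge2$, put $\bar Q=\mathsf RB\mathsf P$. By (A.2),

$$\bar p_{t+1}=\bar p_t+\varepsilon_tp_tB\mathsf P+O(\varepsilon_t^2)=\bar p_t(I+\varepsilon_t\bar Q)+o(\varepsilon_t).$$

The rows of $B$ sum to zero. For $\mathbf s\in\mathcal A$ and $\tilde{\mathbf s}\ne\mathbf s$ we have $B(\mathbf s,\tilde{\mathbf s})\ge0$, with strict inequality for single-spin flips. Hence $\bar Q$ is a generator. It is irreducible, because a flipped spin in ring $i$ of $\sigma$ can grow under $G_0$ until the state is $\sigma^{(i)}$.

Divide the identity $\pi_\varepsilon(G_\varepsilon-I)\mathsf P=0$ by $\varepsilon$ and let $\varepsilon\to0$. This gives $\mu B\mathsf P=0$. Thus $\bar\mu=\mu\mathsf P$ satisfies $\bar\mu\mathsf R=\mu$ and $\bar\mu\bar Q=0$.

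On row vectors with zero sum, all eigenvalues of $\bar Q$ have negative real part. A quadratic Lyapunov norm on this space therefore satisfies $|y(I+\varepsilon\bar Q)|\le(1-\gamma\varepsilon)|y|$ for some $\gamma>0$ and all small $\varepsilon$. Consequently

$$|\bar p_{t+1}-\bar\mu|\le(1-\gamma\varepsilon_t)|\bar p_t-\bar\mu|+o(\varepsilon_t).$$

If $\sum\varepsilon_t=\infty$, then $\bar p_t\to\bar\mu$, and (A.2) gives $p_t\to\mu$. There are finitely many initial states, so $\Delta(t_0,t)\to0$. $\square$

## Appendix B. Proofs of Theorem 2 and Corollary 2

We use the perturbed test function method (Kurtz 1973). Reduction to a chain on the stable states is familiar from metastability theory (Beltrán and Landim 2011). The work here lies in finding test and drift functions with bounds uniform in $d$ and $\tau$.

We may assume $g\le c_0$ for a small constant $c_0\le e^{-b}$. Otherwise both bounds of Theorem 2 hold trivially for large $C$, as $t_{\rm mix}\ge c$.

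Call a spin *interior* if it touches no wall, and *isolated* if it touches two. Flipping an interior spin raises $W$ by one, flipping an isolated spin lowers it by one, and other flips preserve it. Let $K_i$ be the number of isolated spins in ring $i$, and put

$$K=\sum_iK_i,\qquad \Xi=(W+\tau K)\,\mathbf 1\{W\ge2\}.$$

Write $\nabla_{ik}F$ for the change in $F$ when $s_i^k$ is flipped. For $\varepsilon_t\le e^{-b}$,

$$G_{\varepsilon_t}=I+M^{-1}\mathcal L+\eta_t\,\mathcal C,\tag{B.1}$$

where

$$\mathcal LF=\tau^2\sum_{\text{noninterior}}a_{ik}\nabla_{ik}F,\qquad \mathcal CF=\sum_{\text{interior}}a_{ik}\nabla_{ik}F.$$

The factors $a_{ik}(\mathbf s)$ do not depend on $t$. They lie in $[e^{-b/\tau},1]$ in the first sum and are at most $e^b$ in the second.

### B.1. Drift Functions

For $r\in\{0,1\}$, let $D_r(s_i)\le\tau/2$ be the Hamming distance from ring $s_i$ to the set of rings with at most $2r$ walls. Let $\phi(D)=1-e^{-(b+1)D/\tau}$. On $\{0,\dots,\tau\}$ the increments of $\phi$ lie in $[c/\tau,C/\tau]$.

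**Lemma 1.** *If $W_i\ge r$, then $\mathcal L\,\phi(D_r(s_i))\le-c(W_i-r)+C\tau K_i$.*

*Proof.* If $W_i=r$, the left side is zero. Let $W_i>r$, and let $\xi$ be a nearest ring with at most $2r$ walls.

Suppose first that $r=1$. Then $\xi$ is not constant, since otherwise correcting one of its spins would give a nearer admissible ring. Moreover, $\xi$ agrees with $s_i$ at each spin touching a wall of $\xi$, because such a spin can be flipped in $\xi$ without adding walls. Flipping such a spin in $s_i$ does not increase $D_1$, as we may flip it in $\xi$ too.

Thus, for both values of $r$, exactly $n=2(W_i-r)$ walls of $s_i$ are not walls of $\xi$. Each of them touches one spin that agrees with $\xi$ and one that disagrees. Among noninterior spins, only these agreeing spins can increase $D_r$ when flipped, and there are at most $n$ of them. Flipping a disagreeing spin lowers $D_r$ by one. These walls touch at least $n-K_i$ disagreeing spins, since only isolated spins are counted twice.

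Let $D=D_r(s_i)$ and $\delta=\phi(D+1)-\phi(D)$, so that $\phi(D)-\phi(D-1)=e^{(b+1)/\tau}\delta$. Then

$$\mathcal L\phi(D_r)\le\tau^2\delta\,[\,n-e^{1/\tau}(n-K_i)\,]\le-\tau\delta\, n+e\,\tau^2\delta K_i.$$

Since $c\le\tau\delta\le C$, the lemma follows. $\square$

Let $\Phi_i=\phi(D_1(s_i))+\sum_{j\ne i}\phi(D_0(s_j))$. For a sufficiently large constant $C_2$, define

$$V_i=\phi(D_0(s_i))+\frac{C_2W_i}{\tau},\qquad U=\min_i\Phi_i+\frac{C_2(W-1)^+}{\tau}.$$

One flip changes each of these functions by at most $C/\tau$.

**Lemma 2.** *(i) If $W_i=0$, then $V_i=0$. If $W_i\ge1$, then $c/\tau\le V_i\le C$ and $\mathcal LV_i\le-c$, and some noninterior flip lowers $V_i$ by at least $c/\tau$.*

*(ii) We have $0\le U\le C\min\{d,\Xi\}$, $\ \mathcal LU\le-c\,\Xi$, and $\mathcal CU\le Cd\,\mathbf 1\{W\ge1\}$.*

*Proof.* (i) The bounds on $V_i$ are immediate. We have $\mathcal L(W_i/\tau)\le-e^{-b}\tau K_i$, which for large $C_2$ absorbs the last term in Lemma 1. For the final claim, flip a noninterior spin that disagrees with a nearest constant ring.

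(ii) The function $U$ vanishes on $\{W\le1\}$. Hence $\mathcal LU=0$ there, and $\mathcal CU=0$ on $\mathcal A$. Elsewhere $\mathcal CU$ is a sum of at most $d\tau$ terms, each at most $C/\tau$. The upper bound on $U$ follows from $\Phi_i\le\min\{d,W\}$ and $W\le d\tau/2$.

Now let $W\ge2$. The difference $\phi(D_0(s_i))-\phi(D_1(s_i))$ is positive if $W_i\ge1$ and zero otherwise. So an index $i$ minimizing $\Phi_i$ at the current state has $W_i\ge1$. At that state, Lemma 1 gives

$$\mathcal L\min_j\Phi_j\le\mathcal L\Phi_i\le-c(W-1)+C\tau K.$$

Also $\mathcal L((W-1)^+/\tau)\le-e^{-b}\tau K$. Take $C_2$ large and use $W-1\ge W/2$. $\square$

### B.2. The Probability of Misalignment

Let $\chi_u=\mathbb P(X_u\notin\mathcal A)$.

**Lemma 3.** *For $t_0\le u\le t$ we have $\chi_u\le Cd\,(g^2+e^{-c(u-t_0)/M})$. The exponential term is absent if $X_{t_0}\in\mathcal A$.*

*Proof.* We may set the field to zero from time $t$ on. Fix $i$, and start the chain at any time $u_0\ge t_0$ from a state with $W_i\ge1$. Let $\zeta$ be the number of steps until $W_i=0$, and put $Y_n=V_i(X_{u_0+(n\wedge\zeta)})$.

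Since $\mathcal CV_i\le C$, Lemma 2(i) shows that for small $c_0$ the drift of $Y_n$ is at most $-cY_n/M$. Thus $Y$ is a nonnegative supermartingale with $\mathbb EY_n\le e^{-cn/M}Y_0$. Before time $\zeta$, its increments have conditional second moment at least $(d\tau)^{-1}e^{-b}(c/\tau)^2$. Call this number $v$, and note that it is a constant multiple of $1/M$.

We follow a standard hitting time argument (Levin, Peres, and Wilmer 2009, chap. 17) to show that

$$\mathbb P(\zeta>n)\le CY_0\sqrt{M/(n+1)},\qquad n\ge0.\tag{B.2}$$

Put $z=\sqrt{v(n+1)}$. As $Y_0\ge c/\tau$, the claim is trivial unless $z$ exceeds both $Y_0$ and the bound $C/\tau$ on the increments. In that case let $\zeta'$ be the first time that $Y$ leaves $(0,z)$.

Before $\zeta'$, the process $Y^2-2zY$ has drift at least $v$, because $Y-z<0$ and $Y$ has nonpositive drift. This process is nonpositive up to and including time $\zeta'$. Hence $v\,\mathbb E\zeta'\le2zY_0$. Also $\mathbb P(\sup_nY_n\ge z)\le Y_0/z$. Markov's inequality now gives $\mathbb P(\zeta>n)\le3Y_0/z$, which proves (B.2).

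Applying (B.2) after $\lfloor n/2\rfloor$ steps and using the decay of $\mathbb EY$, we obtain

$$\mathbb P(\zeta>n)\le CY_0\sqrt{M/(n+1)}\;e^{-cn/M}.\tag{B.3}$$

Suppose that $W_i(X_u)\ge1$. One possibility is that ring $i$ has had walls throughout $[t_0,u]$. By (B.3) this has probability at most $Ce^{-c(u-t_0)/M}$, and it is impossible from an aligned start.

Otherwise the ring was last free of walls at some time $u-n-1$. In the next step a pair of walls is created in it with probability at most $C\tau g^2/M$, and then $V_i\le C/\tau$. By (B.3), this second possibility has probability at most

$$\frac{Cg^2}{M}\sum_{n\ge0}\sqrt{\frac M{n+1}}\,e^{-cn/M}\le Cg^2.$$

Summing over $i$ finishes the proof. $\square$

### B.3. Test Functions

Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 4.** *There is a linear map $f\mapsto\tilde f$ from functions on $\Omega$ to functions on $\Omega^\tau$ that preserves constants, has $\tilde f=f$ on $\mathcal A$ and $\|\tilde f\|_\infty\le C\|f\|_\infty$, and satisfies*

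$$|\mathcal L\tilde f|\le C\operatorname{osc}(f)\,\Xi,\qquad |\mathcal C\tilde f-\widetilde{Qf}|\le Cd\operatorname{osc}(f)\,\mathbf 1\{W\ge1\}.$$

*Proof.* Let $m_i$ be the number of $+1$ spins in ring $i$. Put $w_i(1)=m_i/\tau$, $w_i(-1)=1-m_i/\tau$ and $v_i=w_i(1)w_i(-1)$. For $\sigma$ with $\sigma_i=-1$, define

$$h_x(m)=\frac{\sum_{\ell<m}\rho_\ell(x)}{\sum_{\ell<\tau}\rho_\ell(x)},\qquad \beta_{i,\sigma}(m)=\Big(h_{x_i(\sigma)}(m)-\frac m\tau\Big)\big(f(\sigma^{(i)})-f(\sigma)\big).$$

We use a variant of blending interpolation (Gordon 1971):

$$\tilde f(\mathbf s)=\sum_\sigma f(\sigma)\prod_jw_j(\sigma_j)+\sum_i\sum_{\sigma:\sigma_i=-1}\beta_{i,\sigma}(m_i)\prod_{j\ne i}w_j(\sigma_j)^2.\tag{B.4}$$

This map is linear and preserves constants. Each $\beta_{i,\sigma}$ vanishes at $0$ and $\tau$, so $\tilde f=f$ on $\mathcal A$. Write $\omega=\operatorname{osc}f$.

*Step 1: smoothness.* By (3), the increments of $\beta_{i,\sigma}$ are at most $C\omega/\tau$ in absolute value, and hence $|\beta_{i,\sigma}(m_i)|\le C\omega v_i$. For $2\le m\le\tau-2$ we have $\rho_m=e^{x/\tau}\rho_{m-1}$, so the centered second difference of $\beta_{i,\sigma}$ at $m$ is at most $C\omega/\tau^2$ in absolute value.

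Next, $w_j(1)^2+w_j(-1)^2=1-2v_j$. For every index set $E$,

$$\sum_{i\in E}2v_i\prod_{j\in E\setminus\{i\}}(1-2v_j)\le1,\tag{B.5}$$

since the left side is the probability that exactly one of a family of independent events occurs. This gives $\|\tilde f\|_\infty\le C\|f\|_\infty$.

Now regard (B.4) as a function of one variable $m_l$. The first sum is affine, with slope at most $\omega/\tau$ in absolute value. The terms with $i=l$ combine the functions $\beta_{l,\sigma}$ with nonnegative weights of total at most one. The remaining terms add up to $\alpha_+w_l(1)^2+\alpha_-w_l(-1)^2$, where $|\alpha_\pm|\le C\omega$ by (B.5). So the first differences of $\tilde f$ in $m_l$ are bounded by $C\omega/\tau$. Its second differences are bounded by $C\omega/\tau^2$ when $2\le m_l\le\tau-2$.

*Step 2: the bound $|\mathcal L\tilde f|\le C\omega(W+\tau K)$.* Consider the contribution of ring $i$. It is zero if $m_i\in\{0,\tau\}$. If $m_i\in\{1,\tau-1\}$, there are three noninterior spins and $K_i\ge1$, so the contribution is bounded by $C\omega\tau K_i$.

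Otherwise, note that each wall touches one spin of each sign. The sum of $a_{ik}$ over the noninterior spins of either sign thus differs from $2W_i$ by at most $K_i+2bW_i/\tau$. By Step 1 the contribution is bounded by

$$\tau^2\Big[2W_i\frac{C\omega}{\tau^2}+2\Big(K_i+\frac{2bW_i}\tau\Big)\frac{C\omega}\tau\Big]\le C\omega(W_i+\tau K_i).$$

*Step 3: exact identities.* Let $\mathbf s$ be obtained from an aligned $\sigma$ by flipping an arc of length $\ell$ in ring $i$, and put $x=x_i(\sigma)$. Then

$$\tilde f(\mathbf s)=f(\sigma)+h_x(\ell)\big(f(\sigma^{(i)})-f(\sigma)\big).$$

For $\sigma_i=-1$ this is (B.4). For $\sigma_i=1$ it follows from $h_{-x}(\tau-\ell)=1-h_x(\ell)$, a consequence of (3).

For $1\le\ell\le\tau-1$, definition (2) gives

$$\nu_\ell a_\ell\rho_\ell=e^{x\ell/\tau}=\nu_{\ell-1}e^{x/\tau}a_{\ell-1}\rho_{\ell-1}.$$

The contributions of growth and shrinkage therefore cancel, and $\mathcal L\tilde f=0$ on $\{W\le1\}$. With Step 2, this proves the first inequality.

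At an aligned state, ring $i$ contributes $\tau a_0h_x(1)(f(\sigma^{(i)})-f(\sigma))$ to $\mathcal C\tilde f$. Since $a_0\rho_0=1$, we get $\mathcal C\tilde f=Qf$ on $\mathcal A$. Elsewhere, $|\mathcal C\tilde f|$ and $|\widetilde{Qf}|$ are both at most $Cd\omega$ by Step 1. $\square$

### B.4. Proof of Theorem 2

Fix $E\subset\Omega^\tau$, and let $f$ be the restriction of $\mathbf 1_E$ to $\mathcal A$. By Lemma 4,

$$|\mathbb P(X_t\in E)-\mathbb E\tilde f(X_t)|\le C\chi_t.\tag{B.6}$$

Put $f_u=e^{\Theta(u,t)Q}f$ and $\omega_u=\exp\{1-\Theta(u,t)/t_{\rm mix}\}$. Contraction coefficients are submultiplicative, so $\operatorname{osc}f_u\le\omega_u$. All sums below run over $t_0\le u<t$. For small $c_0$ we have $\eta_u\le t_{\rm mix}$, and comparison with an integral gives

$$\sum\omega_{u+1}\eta_u\le C\min\{\Theta,t_{\rm mix}\}.\tag{B.7}$$

By Taylor's formula, $f_u$ differs from $f_{u+1}+\eta_uQf_{u+1}$ by at most $Cd^2\eta_u^2\omega_{u+1}$. Let $k_u=\mathbb E\,\Xi(X_u)$. Then (B.1) and Lemma 4 give

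$$|\mathbb E\tilde f_{u+1}(X_{u+1})-\mathbb E\tilde f_u(X_u)|\le C\omega_{u+1}\Big(\frac{k_u}M+d\eta_u\chi_u+d^2\eta_u^2\Big).\tag{B.8}$$

To control $k_u$, let $\bar U_u=\mathbb EU(X_u)$. By Lemma 2(ii), $\bar U_u\le Ck_u$ and

$$\bar U_{u+1}\le\bar U_u-ck_u/M+Cd\eta_u\chi_u.$$

Also $\omega_{u+1}-\omega_u\le\omega_{u+1}\eta_u/t_{\rm mix}\le Cg^2\omega_{u+1}/M$. For small $c_0$ it follows that

$$\omega_{u+1}\bar U_{u+1}-\omega_u\bar U_u\le\omega_{u+1}\big(-ck_u/M+Cd\eta_u\chi_u\big).$$

Summation gives

$$\sum\omega_{u+1}k_u/M\le C\omega_{t_0}\bar U_{t_0}+Cd\sum\omega_{u+1}\eta_u\chi_u.$$

Now sum (B.8), and use (B.6), (B.7) and $\eta_u\le g^2$. We obtain

$$|\mathbb P(X_t\in E)-\mathbb E\tilde f_{t_0}(X_{t_0})|\le C\Big(\chi_t+\omega_{t_0}\bar U_{t_0}+d\sum\omega_{u+1}\eta_u\chi_u+d^2g^2\min\{\Theta,t_{\rm mix}\}\Big).\tag{B.9}$$

If $X_{t_0}=\sigma$ is aligned, then $\bar U_{t_0}=0$, $\chi_u\le Cdg^2$ and $\tilde f_{t_0}(X_{t_0})=e^{\Theta Q}(\sigma,E\cap\mathcal A)$. Part (i) follows from (B.7) and (B.9).

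For a general start, $\bar U_{t_0}\le Cd$. Since $\mu(f_{t_0})=\mu(E)$, Lemma 4 gives $|\tilde f_{t_0}-\mu(E)|\le C\omega_{t_0}$. The exponential term of Lemma 3 contributes at most

$$Cd^2\,\frac{g^2}M\sum e^{-c(u-t_0)/M}\le Cd^2g^2$$

to the third term of (B.9). It contributes at most $Cde^{-c(t-t_0)/M}$ to $\chi_t$. For small $c_0$ this is at most $Cde^{-\Theta/t_{\rm mix}}$, because $\Theta\le g^2(t-t_0)/M$. Collecting terms and using $t_{\rm mix}\ge c$ proves (ii). $\square$

### B.5. Proof of Corollary 2

Put $L=\alpha d^2Mt_{\rm mix}$. Let $t\ge C_3L$, with $C_3$ large enough that $t\ge2$, and let $t'=\lfloor t/2\rfloor$.

For $t'\le u<t$ and large $C_3$ we have $\Gamma(u)^2/T^2\le2\alpha M/t\le1$. Since $\tanh y\ge3y/4$ on $[0,1]$, we get $\Theta(t',t)\ge\alpha/4$. Theorem 2(ii) then gives $\Delta(t',t)\le1/12$ when $C_1$ and $C_3$ are large. So the transition matrix from time $t'$ to time $t$ has contraction coefficient at most $1/6$.

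By Theorem 2(i), averaged over $\sigma\sim\mu$, the same matrix moves $\mu$ by at most $CL/t$. As $t\le3t'$,

$$t\,\Delta(0,t)\le\tfrac12\,t'\Delta(0,t')+CL.$$

For $t<C_3L$ we have $t\Delta(0,t)\le C_3L$. Induction on $t$ gives $t\Delta(0,t)\le CL$. $\square$

## Appendix C. Proof of Theorem 3

Here $O(\cdot)$ may depend on the fixed parameters and the schedule. Only small values of $\varepsilon_t$ matter, so (B.1) applies, with $G_0=I+M^{-1}\mathcal L$.

### C.1. Preliminaries

Expand $\pi_\varepsilon=\mu+\tau^2\varepsilon\,\pi'+O(\varepsilon^2)$. The signed measure $\pi'$ equals $q/(\tau^2Z)$ on $\{W=1\}$, equals $-\kappa\mu$ on $\mathcal A$, and vanishes elsewhere, where $\kappa=\pi'\{W=1\}$.

Let $\mathsf P(\mathbf s,\sigma)$ be the probability that $G_0$ is absorbed at $\sigma$. Each $\sigma$ yields $d\tau(\tau-1)$ states with $W=1$ by flipping an arc, and their $q$-weights are within a factor $e^b$ of $q(\sigma)$. Each state with $W=1$ arises from exactly two aligned states and can be absorbed only at these. Hence

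$$\tfrac13de^{-b}\le\kappa\le\tfrac12de^b,\qquad |\pi'\mathsf P(\sigma)|\le de^b\mu(\sigma).\tag{C.1}$$

The set $\{W\le1\}$ is closed under $G_0$, and $\tilde f$ is harmonic on it. So $\mathsf Pf=\tilde f$ there, and $\mathcal C\mathsf Pf=Qf$ on $\mathcal A$. Consequently, for any signed measure $y$ with restriction $z$ to $\mathcal A^c$,

$$y\,G_{\varepsilon_t}\mathsf P=y\mathsf P(I+\eta_tQ)+O(\eta_t|z|_1),\qquad (y\,G_{\varepsilon_t})|_{\mathcal A^c}=z\hat G+O(\eta_t|y|_1).\tag{C.2}$$

Here $\hat G$ is the restriction of $G_0$ to $\mathcal A^c$. Its powers decay geometrically.

### C.2. The Lower Bound

By (C.1), it suffices to prove $\mathcal R(\Gamma)\ge\kappa M/\lambda$. Suppose instead that $\mathcal R(\Gamma)<\gamma\kappa M/\lambda$ for some $\gamma\in(0,1)$.

*The clock must be slow.* Let $p_t$ be the law of a chain started at time $0$. For large $t$,

$$\chi_t=p_t(\mathcal A^c)\le\frac{\gamma\kappa M}{\lambda t}.$$

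By (A.1), it follows that $\eta_t=O(1/t)$.

Let $\psi(\mathbf s)$ be the mean absorption time under $G_0$. Then $\psi=0$ on $\mathcal A$ and $(G_0-I)\psi=-\mathbf 1_{\mathcal A^c}$. The first-order term of $\pi_\varepsilon(G_\varepsilon-I)\psi=0$ gives $\mu\mathcal C\psi=\kappa M$. Since $\|p_t-\mu\|=O(1/t)$,

$$p_{t+1}\psi-p_t\psi=-\chi_t+\kappa M\eta_t+O(t^{-2}).$$

Sum this from a large $t_0$, and use $p_t\psi=O(1/t)$. The result is $\lambda\Theta(t_0,t)\le\gamma\log(t/t_0)+O(1/t_0)$, uniformly in $t\ge t_0$. As $\sum_{u\ge t_0}\eta_u^2=O(1/t_0)$, for large $t_0$ we get

$$\Pi_t:=\prod_{u=t_0}^{t-1}(1-\lambda\eta_u)\ge\frac12\Big(\frac{t_0}t\Big)^{\gamma}\qquad\text{for all }t\ge t_0.\tag{C.3}$$

*A slow clock leaves a large error.* Choose $\varphi$ and $\sigma$ with $Q\varphi=-\lambda\varphi$ and $\varphi(\sigma)=\|\varphi\|_\infty=1$. Let $p_t^*$ be the law of the chain started from $\sigma$ at time $t_0$. The second relation in (C.2) gives $p_t^*(\mathcal A^c)=O(1/t)$, uniformly in $t_0$.

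By the first relation, $\xi_t=p_t^*\mathsf P\varphi$ satisfies $\xi_{t+1}=(1-\lambda\eta_t)\xi_t+O(t^{-2})$, again uniformly in $t_0$. Since $\xi_{t_0}=1$, (C.3) yields

$$\frac{\xi_t}{\Pi_t}=1+O\Big(t_0^{-\gamma}\sum_{u\ge t_0}u^{\gamma-2}\Big)=1+O(1/t_0).$$

For a large fixed $t_0$, therefore, $\xi_t\ge\frac14(t_0/t)^\gamma$. On the other hand, $\mu\mathsf P\varphi=0$ and $|\mathsf P\varphi|\le1$, so $\xi_t\le2\Delta(t_0,t)$. Hence $t\Delta(t_0,t)\to\infty$, a contradiction.

### C.3. The Upper Bound

Take (5) with $\alpha=2/\lambda$, and fix a starting time and state. Write $\pi_t=\pi_{\varepsilon_t}$. Both $\varepsilon_t$ and $\pi_t$ are analytic functions of $1/(t+1)$ near zero, and

$$\eta_t=\frac\alpha t+O(t^{-2}),\qquad \pi_t-\pi_{t+1}=\frac{\alpha M}{t^2}\pi'+O(t^{-3}),\qquad t\|\pi_t-\mu\|\to\alpha M\kappa.$$

The difference $y_t=p_t-\pi_t$ tends to zero by Theorem 1. It satisfies $y_{t+1}=y_tG_{\varepsilon_t}+\pi_t-\pi_{t+1}$. By (C.2), its restriction $z_t$ to $\mathcal A^c$ obeys $z_{t+1}=z_t\hat G+o(1/t)$, so $z_t=o(1/t)$. Applying (C.2) again, $\bar y_t=y_t\mathsf P$ satisfies

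$$\bar y_{t+1}=\bar y_t(I+\eta_tQ)+\frac{\alpha M}{t^2}\pi'\mathsf P+o(t^{-2}).$$

Use the norm $|y|_\mu=(\sum_\sigma y(\sigma)^2/\mu(\sigma))^{1/2}$, which dominates $|y|_1$. The vector $\bar y_t$ has zero sum, and $Q$ is reversible. For large $t$, (C.1) therefore gives

$$|\bar y_{t+1}|_\mu\le(1-\lambda\eta_t)|\bar y_t|_\mu+\frac{\alpha Mde^b+o(1)}{t^2}.$$

Since $\alpha\lambda=2$, the sequence $r_t=t|\bar y_t|_\mu$ satisfies

$$r_{t+1}\le\Big(1-\frac{1+o(1)}t\Big)r_t+\frac{\alpha Mde^b+o(1)}t.$$

Thus $\limsup r_t\le\alpha Mde^b$. Finally, $|y_t|_1\le|\bar y_t|_1+2|z_t|_1$, so

$$\limsup_{t\to\infty}t\|p_t-\mu\|\le\alpha M\big(\kappa+\tfrac12de^b\big)\le\frac{2e^bd^2\tau^3}{\lambda}.$$

This holds for every starting time and each of the finitely many initial states. $\square$
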